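\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\Step}[1]{\par\smallskip\noindent\texttt{#1}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{thm}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}
\title[Smoothing inside the constraint set]{The cost of smoothing a convex objective without leaving the constraint set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how smooth a $1$-Lipschitz convex function on a compact convex set $\cC\subset\R^N$ can be made, within a uniform error $\eps$, by an operation that commutes with expectations, preserves convexity and uses only values on $\cC$. If any one of these requirements is dropped, the gradient can be made $O(\sqrt N/\eps)$-Lipschitz. We show that under all three the worst-case constant is $N/\eps$, up to a logarithmic factor. On the probability simplex the order is exactly $N/\eps$ for schemes based on sampling, and on a prism over the simplex the lower bound holds for every linear scheme. On every convex set of diameter $D$, one evaluation at a random feasible point plus a penalization attains $O(N\log(N\log(D/\eps))/\eps)$, whereas earlier bounds grow polynomially with the aspect ratio of $\cC$. The penalization cannot be omitted, even in the plane.
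\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Motivation}
Stochastic Gradient Descent (SGD) minimizes a convex objective $f=E[f_t]$ over a compact convex set $\cC\subset\R^N$ using random convex samples $f_t$. In \cite{Sch18} Schioppa obtains a high-probability guarantee for the final model by means of Smoothed SGD, which evaluates each sample at a randomly perturbed point and replaces the constraint by a penalization. Better rates for the final model have since been proved \cite{HLPR19,JNN19,LZ24}. Our subject is the smoothing step itself.

We normalize the samples to be $1$-Lipschitz. Averaging over a ball of radius $\eps$ then changes a sample by at most $\eps$ and makes its gradient $N/\eps$-Lipschitz \cite[Sec.~3.3]{Sch18}. This operation has two further properties:
\begin{enumerate}
\item it is linear, so the smoothed samples are unbiased for the smoothed objective, whatever their distribution;
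\item it preserves convexity, so results that need samples which are both convex and smooth, such as the stability bounds of \cite{HRS16}, become applicable.
\end{enumerate}
However, the perturbed point may fall outside $\cC$. For a function known only on $\cC$, \cite[Sec.~3.1]{Sch18} supplies an extension, the supremum of all tangent planes. That extension is not linear, and computing one of its values requires knowledge of the whole function. If the loss is measured by trying out the parameters, say the weights of a mixture, a value outside $\cC$ may simply be unavailable. This leads to our question:
\begin{itemize}
\item[\textbf{Q1:}] What is the least $\beta$ for which a linear, convexity-preserving operation that uses only values on $\cC$ produces, within error $\eps$, a function with $\beta$-Lipschitz gradient? Can $\beta\eps$ be bounded regardless of the shape of $\cC$?
\end{itemize}
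By ``linear'' we allow the addition of a fixed penalization. Each of the three obvious candidates has an issue:
\begin{itemize}
\item[\textbf{I1:}] convolution achieves $\beta\eps=O(\sqrt N)$ by a finer analysis \cite{DBW12,YNS12}, but it leaves $\cC$.
\item[\textbf{I2:}] convolution of $f\circ\pi_\cC$, where $\pi_\cC$ is the projection onto $\cC$, also achieves $O(\sqrt N)$, but it destroys convexity.
\item[\textbf{I3:}] the Moreau envelope achieves $\beta\eps=1/2$, but it is nonlinear and requires solving a convex program for every sample.
\end{itemize}

The closest work we know is in bandit optimization. Let $D$ be the diameter of $\cC$ and $\rho$ its inradius. Shrinking towards an inscribed ball before convolving \cite{FKM05} meets all three requirements, with $\beta\eps=O(\sqrt N D/\rho)$. One can also convolve the gauge extension of \cite{Mha22,FHLM24}, whose Lipschitz bound again grows with $D/\rho$. A change of coordinates does not remove this dependence, as it changes the norm in which $\beta$ is measured. Sampling from Dikin ellipsoids \cite{AHR08,ST11} adapts to the shape of $\cC$, but the kernel is frozen at the current iterate and does not define one smooth convex approximation on all of $\cC$. We are not aware of a previous upper bound for \textbf{Q1} free of the aspect ratio, nor of a lower bound larger than order $\sqrt N$.

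\subsection{Warm-up: the simplex}
Most natural schemes have the form
\begin{equation}\label{eq:sampling}
Sf(x)=E[f(Y_x)]+h(x),
\end{equation}
where $Y_x$ is a random point of $\cC$, and neither $Y_x$ nor the penalization $h$ depends on $f$. On the $N$-dimensional probability simplex the best scheme of this form has
\begin{equation}
\frac N{2000}\le\beta\eps\le 9(N+1)
\end{equation}
for all $N\ge50$ and $\eps\le1/100$ (Lemma~\ref{lem:shrink} and Theorem~\ref{thm:simplex}). Thus the constant $N/\eps$ of \cite{Sch18}, which is not sharp for convolution on $\R^N$, is the right one on the simplex.

The reason is as follows. Take a function that is affine along a ray and has a kink across it. Smoothing lifts it by about $1/\beta$ where there is room around the ray. Convexity forces the same lift where the ray meets the boundary, and there it has to come from the penalization or from a drift towards the interior. On the simplex these costs add up over a constant fraction of the coordinates. Charging one coordinate at a time is reminiscent of the hypercube lower bound for chasing convex bodies \cite{FL93}.

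A general linear scheme may use negative weights or derivatives. In Theorem~\ref{thm:prism} we show that, once one more coordinate is added to the simplex, these do not help.

\subsection{The general setting}
For a general $\cC$ we replace the projection in \textbf{I2} by the proximal map of a self-concordant barrier, and we use the Moreau envelope of the barrier as the penalization. This map has been used to smooth projections in complementarity problems \cite{CL13}. We observe that self-concordance bounds its curvature by the curvature of the penalization, which restores convexity. We call the scheme \emph{Barrier Smoothing} (BS). Pseudocode~\ref{al:bs} shows how it produces a stochastic gradient.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{point $x$, scale $\sigma>0$, self-concordant barrier $\varphi$ for $\cC$, sample $f_t$ with subgradients of norm at most $1$.}
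\Output{unbiased estimate of the gradient of the smoothed objective at $x$.}
\Begin{
$x'\gets x+\sigma Z$, with $Z$ standard Gaussian\;
$y\gets$ the minimizer of $\varphi(\cdot)+\|x'-\cdot\|^2/(2\sigma^2)$\;
\Return $(I+\sigma^2\nabla^2\varphi(y))^{-1}\partial f_t(y)+(x'-y)/\sigma$\;
}
\caption{Barrier Smoothing}\label{al:bs}
\end{algorithm}

Theorem~\ref{thm:bs} shows that BS has $\beta\eps=O(N\log(ND/\eps))$ for a suitable barrier. The logarithm comes from the height of the barrier. In \emph{Averaged Barrier Smoothing} (ABS) we give the barrier a small weight and compensate by averaging the proximal map. Theorem~\ref{thm:abs} then gives, for every $\cC$ and every $\eps\le D$,
\begin{equation}\label{eq:main}
\beta\eps\le 168\,N\log\Bigl(6N\log\frac{eD}{\eps}\Bigr).
\end{equation}
The proof combines a Harnack inequality for the Hessian of the penalization with a Gaussian concentration argument. The latter is similar to one used for the Steiner point in \cite{BKLLS20,Sel20}.

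\subsection{Summary}
We answer \textbf{Q1} as follows:
\begin{itemize}
\item By Theorem~\ref{thm:abs}, $\beta\eps=O(N\log N)$ is attainable on every convex set, even when $\eps/D$ is as small as $\exp(-N^{O(1)})$.
\item By Theorems~\ref{thm:simplex} and~\ref{thm:prism}, $\beta\eps=\Omega(N)$ is necessary in the worst case, already when $D/\eps=O(N^2)$.
\item By Theorem~\ref{thm:plane}, a scheme~\eqref{eq:sampling} with $h=0$ may need $\beta\eps=\Omega(D/\eps)$ when $N=2$.
\end{itemize}
We do not know whether the logarithm in~\eqref{eq:main} can be removed. The results concern the smoothing operation, and we claim no new oracle complexity for minimization. Section~\ref{sec:simplex} contains the lower bounds and Section~\ref{sec:general} the analysis of BS and ABS.

\section{The case of the simplex}\label{sec:simplex}
We first fix the terminology. We then prove a geometric lemma from which all our lower bounds follow.

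\subsection{Mollifiers}
Throughout, $\|\cdot\|$ is the Euclidean norm and $\cK(\cC)$ is the set of $1$-Lipschitz convex functions on $\cC$. Each $f\in\cK(\cC)$ is the supremum of its \emph{tangents}, by which we mean affine minorants that have slope of norm at most $1$ and touch $f$ at a point of $\cC$. To see this, take subgradients of the convex $1$-Lipschitz extension $\inf_{y\in\cC}\{f(y)+\|\cdot-y\|\}$.

We call a function $F$ on $\cC$ \emph{$\beta$-smooth} if
\[
F(x+v)+F(x-v)-2F(x)\le\beta\|v\|^2\qquad\text{whenever }x\pm v\in\cC.
\]
Our lower bounds need only this condition, and our constructions give a $\beta$-Lipschitz gradient, which implies it.

\begin{defn}[Mollifier]
An \textbf{$(\eps,\beta)$-mollifier} on $\cC$ assigns to each $f\in\cK(\cC)$ a function $Sf:\cC\to\R$ so that:
\begin{itemize}
\item $S(\lambda f+(1-\lambda)g)=\lambda Sf+(1-\lambda)Sg$ for $\lambda\in[0,1]$;
\item $Sf$ is convex and $\beta$-smooth;
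\item $|Sf-f|\le\eps$ on $\cC$.
\end{itemize}
Its \textbf{penalization} is $h=S0$. It is a \textbf{sampling mollifier} if it has the form~\eqref{eq:sampling}. It is \textbf{$\eta$-monotone} if $f\le g$ implies $Sf\le Sg+\eta$.
\end{defn}

Sampling mollifiers are $0$-monotone, and they commute with expectations by Fubini's theorem. For any mollifier $|h|\le\eps$. Since $\cK(\cC)$ is convex and contains $0$, the map $\Lambda f=Sf-h$ extends uniquely to a linear map on the span of $\cK(\cC)$.

Let $\cK_1(\cC)$ consist of the $f\in\cK(\cC)$ with $|f|\le1$. Lemma~\ref{lem:step} and Theorem~\ref{thm:simplex} use $S$ only on $\cK_1(\cC)$, so they also apply to maps defined only there.

\subsection{Analysis of shrinking}
Let
\[
\Delta_N=\Bigl\{(x_0,\dots,x_N):\ x_i\ge0,\ \sum_ix_i=1\Bigr\},
\]
with vertices $e_0,\dots,e_N$. We identify its affine hull with $\R^N$. The upper bound is the shrinking of \cite{FKM05}, with a kernel suited to the simplex.

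\begin{lem}\label{lem:shrink}
For $0<\eps\le1$ the simplex $\Delta_N$ has a sampling $(\eps,9(N+1)/\eps)$-mollifier with $h=0$.
\end{lem}
\begin{proof}
Let $U_0,\dots,U_N$ be independent with density $2\cos^2(\pi s)$ on $[-\frac12,\frac12]$. Denote their joint density by $p$ and their arithmetic mean by $\bar U$. The point $V$ with coordinates $(1+U_i-\bar U)/(N+1)$ lies in $\Delta_N$. Put $t=\eps/\sqrt2$ and
\[
Sf(x)=E\,f((1-t)x+tV).
\]
This function is convex, and it is within $\eps$ of $f$ because $\Delta_N$ has diameter $\sqrt2$.

Moving $x$ by a vector $v$ with $\sum_iv_i=0$ has the same effect as translating $U$ by $\lambda v$, where $\lambda=(N+1)(1-t)/t$. As $\|\nabla f\|\le1$ almost everywhere,
\[
\|\nabla Sf(x+v)-\nabla Sf(x)\|\le\lambda\int|\partial_vp|\le\lambda\Bigl(\int\frac{(\partial_vp)^2}p\Bigr)^{1/2}=2\pi\lambda\|v\|.
\]
The equality holds because the logarithmic derivatives $-2\pi\tan(\pi U_i)$ are independent and centered, with variance $4\pi^2$. Finally $2\pi\sqrt2\le9$.
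\end{proof}

\subsection{A geometric result}
The next lemma measures the cost of smoothing inside a wedge.

\begin{lem}[Cost of a wedge]\label{lem:step}
Let $S$ be an $\eta$-monotone $(\eps,\beta)$-mollifier on $\cC$. Let $r,y\in\cK_1(\cC)$ be affine functions with $|y|\le r$ on $\cC$, and let $x\in\cC$ satisfy $r(x)=0$. Let $0<a\le1/(2\beta)$ and $0<\theta\le1$. Assume that two points $w_\pm$, with midpoint $w_0$, satisfy
\[
y(w_\pm)=\pm a,\qquad\|w_+-w_0\|\le\sqrt2\,a,\qquad x+\frac{w_\pm-x}\theta\in\cC.
\]
Then
\begin{equation}\label{eq:step}
\min\{h(w_-),h(w_0),h(w_+)\}\le Sr(x)+2\theta\eps+2\eta-\frac a4.
\end{equation}
\end{lem}
\begin{proof}
\Step{Step 1: convexity along rays.}
Let $f\in\{y,-y,|y|\}$ and $w\in\{w_-,w_0,w_+\}$. As $y(x)=0$, the function $f$ vanishes at $x$ and is affine on the segment from $x$ to $x+(w-x)/\theta\in\cC$. So $Sf-f$ is convex on that segment, and
\[
(Sf-f)(w)\le(1-\theta)Sf(x)+\theta\eps\le Sf(x)+2\theta\eps.
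\]
Since $f\le r$, we obtain
\begin{equation}\label{eq:ray}
Sf(w)\le f(w)+\omega,\qquad\text{where }\omega=Sr(x)+2\theta\eps+\eta.
\end{equation}

\Step{Step 2: smoothness across rays.}
Let $h_*$ be the minimum in~\eqref{eq:step}. We have $Sy+S(-y)=2h$, so by~\eqref{eq:ray}
\[
S|y|(w_+)\ge Sy(w_+)-\eta=2h(w_+)-S(-y)(w_+)-\eta\ge2h_*+a-\omega-\eta.
\]
Exchanging $y$ and $-y$ gives the same bound at $w_-$, while $S|y|(w_0)\le\omega$. Therefore
\[
2a+4h_*-4\omega-2\eta\le S|y|(w_+)+S|y|(w_-)-2S|y|(w_0)\le2\beta a^2\le a.
\]
Thus $h_*\le\omega+\eta/2-a/4$, which implies~\eqref{eq:step}.
\end{proof}

A single thin wedge already shows that a penalization is needed.

\begin{thm}[Necessity of penalization]\label{thm:plane}
Let $0<\eps\le1/100$ and let $\cC$ be the triangle with vertices $(0,0)$ and $(1,\pm16\eps)$. Every sampling $(\eps,\beta)$-mollifier on $\cC$ with $h=0$ has $\beta>1/(400\eps^2)$.
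\end{thm}
\begin{proof}
Assume otherwise, and apply Lemma~\ref{lem:step} at the origin with
\[
r=16\eps x_1,\quad y=x_2,\quad a=200\eps^2,\quad\theta=\tfrac{25}2\eps,\quad w_\pm=(\theta,\pm a).
\]
As $h=0$, the map $S$ is linear and $Sr(0)=16\eps\,S[x_1](0)\le16\eps^2$. Then~\eqref{eq:step} reads $0\le(16+25-50)\eps^2$, which is false.
\end{proof}

\subsection{Analysis of sampling mollifiers}
We now walk away from a vertex of the simplex, crossing one wedge at each step.

\begin{thm}[Lower bound on the simplex]\label{thm:simplex}
Let $N\ge50$ and $0<\eps\le1/100$. Every $(\eps/N)$-monotone $(\eps,\beta)$-mollifier on $\Delta_N$, and in particular every sampling one, satisfies
\[
\beta>\frac N{2000\,\eps}.
\]
\end{thm}
\begin{proof}
Assume otherwise. Put $\eta=\eps/N$, $a=1000\eta$ and $\theta=4a$, so that $a\le1/(2\beta)$ and $\theta\le1$. Starting from $x^0=e_0$, we construct points $x^k\in\Delta_N$ such that $x^k_0=1-2ka$ and at most $2k$ of the other coordinates are nonzero. Suppose that $x^k$ is given and $k\le N/50$.

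\Step{Step 1: two coordinates with small drift.}
For $i\ge1$ let $p_i=\Lambda[x_i](x^k)$, where $x_i$ is the coordinate function. Monotonicity gives $p_i\ge-\eta$. On $\Delta_N$ the sum $\sum_{i\ge1}x_i$ equals $1-x_0$, which is $1$-Lipschitz. Hence
\[
\sum_{i\ge1}p_i=\Lambda[1-x_0](x^k)\le2ka+2\eps\le42\eps.
\]
At least $24N/25$ indices $i\ge1$ have $x^k_i=0$, and the sum of $p_i$ over them is at most $43\eps$. Let $i\ne j$ be the two such indices with the smallest values. Then
\begin{equation}\label{eq:drift}
\frac{p_i+p_j}2\le\frac{25\cdot43\,\eps}{24N}\le45\eta.
\end{equation}

\Step{Step 2: the penalization decreases.}
Let $r=(x_i+x_j)/2$, $y=(x_i-x_j)/2$ and
\[
w_+=x^k+2a(e_i-e_0),\qquad w_-=x^k+2a(e_j-e_0).
\]
We have $2a/\theta=1/2$ and $x^k_0\ge1-40\eps\ge1/2$, so Lemma~\ref{lem:step} applies at $x^k$. Let $x^{k+1}$ attain the minimum in~\eqref{eq:step}. This point has the required form. By~\eqref{eq:drift} we have $Sr(x^k)\le h(x^k)+45\eta$, and also $2\theta\eps\le80\eta$. Therefore
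\[
h(x^{k+1})\le h(x^k)+(45+80+2-250)\eta=h(x^k)-123\eta.
\]

\Step{Step 3: summation.}
We perform $\lfloor N/50\rfloor+1>N/50$ steps, along which $h$ decreases by more than $123\eps/50>2\eps$. This contradicts $|h|\le\eps$.
\end{proof}

\subsection{Analysis of general mollifiers}
We remove the monotonicity assumption by adding a coordinate. The idea is that multiplying a nonnegative function by a convex function of the new coordinate turns positivity into convexity, which a mollifier has to respect.

\begin{thm}[Lower bound for all linear schemes]\label{thm:prism}
Let $N\ge50$, $0<\eps\le10^{-3}$ and $W\ge10^6N^2/\eps^3$. Every $(\eps,\beta)$-mollifier on the $(N+1)$-dimensional prism $\Delta_N\times[-W,W]$ satisfies
\[
\beta>\frac N{2\cdot10^5\,\eps}.
\]
\end{thm}
\begin{proof}
Let $S$ be the mollifier and $m=\lceil16N/\eps\rceil$, so that $W\ge700m^2/\eps$. We parametrize the last coordinate $z$ by $t=4mz/W\in[-4m,4m]$. A function with slope at most $175m/\eps$ in $t$ has slope at most $1$ in $z$. If $F$ is convex and $b$-Lipschitz on the prism, set
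\[
S_bF=b\,S(F/b)=\Lambda F+bh.
\]
This function is convex, $b\beta$-smooth and within $b\eps$ of $F$.

\Step{Step 1: cutoffs.}
Call $\chi\in C^2(\R)$ a \emph{cutoff} if $\chi\ge0$ and $\chi,|\chi'|,|\chi''|\le6$. Let
\[
q(x,t)=\eps\|x\|^2+20t^2/\eps.
\]
We claim that $\chi(t)f(x)+q(x,t)$ is convex for every $f\in\cK_1(\Delta_N)$. As $\chi\ge0$, it suffices to check this with $f$ replaced by a tangent $\alpha$. Since $|\alpha|\le3$ on $\Delta_N$, the second derivative in a direction $(v,s)$ is at least
\[
-18s^2-12|s|\,\|v\|+2\eps\|v\|^2+40s^2/\eps\ge0.
\]
The slope of $\chi f+q$ is at most $8$ in $x$ and at most $166m/\eps$ in $t$, so this function is $9$-Lipschitz. From $\Lambda[\chi f]=S_9(\chi f+q)-S_9q$ we get
\begin{equation}\label{eq:cutoff}
|\Lambda[\chi f]-\chi f|\le18\eps.
\end{equation}

\Step{Step 2: a mollifier on the simplex.}
Let
\[
\xi_j(t)=\sqrt{(t-j)^2+9/16},\qquad\chi_j=\xi_{j-1}-2\xi_j+\xi_{j+1}.
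\]
As $|\xi_j'|\le1$ and $0\le\xi_j''\le4/3$, each $\chi_j$ is a cutoff. Moreover $\chi_j(j)=1$. For $f\in\cK_1(\Delta_N)$ define
\[
S'f(x)=\frac1m\sum_{j=1}^m\Bigl(S_9(\chi_jf+q)(x,j)-\frac{20j^2}\eps\Bigr).
\]
Then $S'$ is a $(10\eps,9\beta)$-mollifier defined on $\cK_1(\Delta_N)$.

\Step{Step 3: positivity as convexity.}
Let $f\le g$ belong to $\cK_1(\Delta_N)$, and set
\[
d=g-f,\qquad R=6m(f+g)+t^2/m+m\|x\|^2.
\]
Fix $0\le j\le m+1$. The function $\xi_j$ is the maximum over $|\lambda|\le1$ of the affine functions $l_\lambda(t)=\lambda(t-j)+\frac34\sqrt{1-\lambda^2}$, and $|l_\lambda|\le\xi_j\le6m$ on $[-4m,4m]$. Since $d\ge0$,
\[
\xi_jd+R=\max_{|\lambda|\le1}\bigl\{(6m+l_\lambda)g+(6m-l_\lambda)f+t^2/m+m\|x\|^2\bigr\}.
\]
Each function in braces is convex. Indeed, the coefficients of $f$ and $g$ are nonnegative, and after replacing $f$ and $g$ by tangents the second derivative is at least $-4|s|\,\|v\|+2s^2/m+2m\|v\|^2\ge0$.

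Let $F$ be $R$ or $\xi_jd+R$. Then $F$ is convex, with slope at most $14m$ in $x$ and at most $10$ in $t$, so it is $15m$-Lipschitz. For fixed $x$, the function $S_{15m}F(x,\cdot)$ is convex on $[-4m,4m]$ and within $15m\eps$ of $F(x,\cdot)$. Comparison with chords of length $2m$ shows that its slope on $[-2m,2m]$ is at most $10+15\eps\le25$ in absolute value.

\Step{Step 4: $S'$ is almost monotone.}
Fix $x$ and write
\[
T(j,t)=\Lambda[\xi_jd](x,t),\qquad\gamma(t)=S_{15m}R(x,t).
\]
By Step 3, $T(j,\cdot)+\gamma$ is convex. On $[-2m,2m]$ the function $\gamma$ is $25$-Lipschitz and $T(j,\cdot)$ is $50$-Lipschitz. The second differences of $\gamma$ telescope, so
\begin{equation}\label{eq:sumt}
\sum_{j=1}^m\bigl(T(j,j-1)-2T(j,j)+T(j,j+1)\bigr)\ge-50.
\end{equation}
On the other hand, by the definition of $S'$,
\begin{equation}\label{eq:sumj}
m(S'g-S'f)(x)=\sum_{j=1}^m\bigl(T(j-1,j)-2T(j,j)+T(j+1,j)\bigr).
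\end{equation}
The sum in~\eqref{eq:sumj} minus the sum in~\eqref{eq:sumt} equals $B_m-B_0$, where $B_j=T(j+1,j)-T(j,j+1)$.

Both $1$ and $\chi=1+\xi_{j+1}-\xi_j$ are cutoffs, and $|(\chi-1)d|\le2$. Four applications of~\eqref{eq:cutoff} give
\[
|T(j+1,j)-T(j,j)|=|\Lambda[\chi g-\chi f-g+f](x,j)|\le2+72\eps\le3.
\]
Hence $|B_j|\le53$, and $S'g-S'f\ge-156/m\ge-10\eps/N$. Theorem~\ref{thm:simplex} now applies to $S'$ and gives $9\beta>N/(20000\eps)$.
\end{proof}

\section{The general case}\label{sec:general}
We now analyze BS and ABS. Passing to the affine hull, we assume that $\cC$ has nonempty interior. We write $D$ for its diameter and $Z$ for a standard Gaussian vector in $\R^N$.

\subsection{Restoring convexity via penalization}
Following Vesel\'y and Zaj\'\i\v cek \cite{VZ89}, we say that $H:\R^N\to\R$ \emph{controls} $P:\R^N\to\R^N$ if $\langle u,P\rangle+H$ is convex whenever $\|u\|\le1$.

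\begin{lem}[Mollifiers from controlled maps]\label{lem:control}
Let $P:\R^N\to\cC$ be $1$-Lipschitz and controlled by a function $H$ with $\kappa/\sigma$-Lipschitz gradient. Assume that $\|P(x)-x\|+|H(x)|\le\delta$ for $x\in\cC$. Then
\begin{equation}\label{eq:S}
Sf(x)=E\bigl[f(P(x+\sigma Z))+H(x+\sigma Z)\bigr]
\end{equation}
is a sampling mollifier with
\[
\eps=\delta+\sigma\sqrt N+\frac{\kappa\sigma N}2,\qquad\beta=\frac{1+\kappa}\sigma.
\]
Moreover, $Sf$ is convex with $\beta$-Lipschitz gradient on all of $\R^N$.
\end{lem}
\begin{proof}
The function $f\circ P+H$ is the supremum of the convex functions $\alpha\circ P+H$ over the tangents $\alpha$ of $f$. So it is convex, and so is $Sf$.

The function $F=f\circ P$ is $1$-Lipschitz. For unit vectors $u,v$, Gaussian integration by parts gives
\[
|\partial_u\partial_vE\,F(x+\sigma Z)|=\frac1\sigma\bigl|E[\langle u,Z\rangle\,\partial_vF(x+\sigma Z)]\bigr|\le\frac1\sigma,
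\]
which yields the value of $\beta$. The value of $\eps$ follows from
\[
E\|P(x+\sigma Z)-P(x)\|\le\sigma\sqrt N,\qquad|E\,H(x+\sigma Z)-H(x)|\le\frac{\kappa\sigma N}2.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:gradient}
Suppose that $P$ is differentiable. Let $x'=x+\sigma Z$, and let $u$ be the slope of a tangent $\alpha$ touching $f$ at $P(x')$. The convex function $\alpha\circ P+H$ touches $f\circ P+H$ from below at $x'$. Hence $DP(x')^{\top}u+\nabla H(x')$ is a subgradient of $f\circ P+H$ there, and its expectation is $\nabla Sf(x)$. So one subgradient of a sample, taken at a point of $\cC$, gives an unbiased gradient of the smoothed objective.
\end{rem}

\subsection{Barriers}
Let $\varphi$ be a convex $C^3$ function on the interior of $\cC$ that tends to $\infty$ at the boundary, and write $\|v\|_y^2=\nabla^2\varphi(y)[v,v]$. It is a \emph{$\nu$-self-concordant barrier}, with $\nu\ge1$, if
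\[
|\nabla^3\varphi(y)[v,v,v]|\le2\|v\|_y^3,\qquad|\langle\nabla\varphi(y),v\rangle|\le\sqrt\nu\,\|v\|_y.
\]
Every $\cC$ has such a barrier with $\nu=N$: this is the universal barrier of \cite{NN94}, with the sharp parameter proved in \cite{LY21}. Since $\cC$ is bounded, $\nabla^2\varphi$ is positive definite. We normalize $\min\varphi=0$.

We use the following standard facts \cite[Secs.~4.1--4.2]{Nes04}, in which $y,y'$ are interior points and $x\in\cC$:
\begin{itemize}
\item[\textbf{B1:}] $|\nabla^3\varphi(y)[u,v,v]|\le2\|u\|_y\|v\|_y^2$.
\item[\textbf{B2:}] if $\|v\|_y\le1$ then $y+v\in\cC$.
\item[\textbf{B3:}] $\langle\nabla\varphi(y')-\nabla\varphi(y),y'-y\rangle\ge r^2/(1+r)$, where $r=\|y'-y\|_y$.
\item[\textbf{B4:}] $\langle\nabla\varphi(y),x-y\rangle\le\nu$.
\item[\textbf{B5:}] if $\langle\nabla\varphi(y),x-y\rangle\ge0$ then $\|x-y\|_y\le\nu+2\sqrt\nu$. In particular, if both $y\pm v\in\cC$ then $\|v\|_y\le3\nu$.
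\end{itemize}

\begin{defn}[Barrier projection]
For $0<\sigma\le D$ and $0<\tau\le1$ let
\[
M(x)=\min_y\Bigl\{\tau\varphi(y)+\frac{\|x-y\|^2}{2\sigma^2}\Bigr\},\qquad x\in\R^N,
\]
and let $Q(x)$ be the minimizer, which is an interior point of $\cC$.
\end{defn}

The optimality condition and the usual formula for the gradient of a Moreau envelope give
\begin{equation}\label{eq:opt}
x-Q(x)=\sigma^2\tau\nabla\varphi(Q(x))=\sigma^2\nabla M(x).
\end{equation}
By the inverse function theorem $Q$ is $C^2$, with derivative
\[
J=(I+\sigma^2\tau\nabla^2\varphi(y))^{-1},\qquad y=Q(x).
\]
Thus $Q$ is $1$-Lipschitz, and $\nabla^2M=(I-J)/\sigma^2$ lies between $0$ and $I/\sigma^2$. Minimizing a quadratic shows that
\begin{equation}\label{eq:hess}
\nabla^2M(x)[v,v]=\min_w\Bigl\{\tau\|w\|_y^2+\frac{\|v-w\|^2}{\sigma^2}\Bigr\},
\end{equation}
with the minimum attained at $w=Jv$.

\begin{lem}[Bounds on $\cC$]\label{lem:size}
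For $x\in\cC$ we have
\[
\|Q(x)-x\|\le\sigma\sqrt{\tau\nu},\qquad0\le M(x)\le\tau\nu\log\frac D\sigma+\frac12.
\]
\end{lem}
\begin{proof}
For the first bound, take the inner product of~\eqref{eq:opt} with $x-Q(x)$ and use \textbf{B4}. For the second, let $c$ minimize $\varphi$ and put $y_t=c+t(x-c)$. By \textbf{B4}, $\frac d{dt}\varphi(y_t)\le\nu/(1-t)$. At $t=1-\sigma/D$ we therefore have $\varphi(y_t)\le\nu\log(D/\sigma)$ and $\|x-y_t\|\le\sigma$.
\end{proof}

\subsection{Analysis of BS}
BS is the scheme~\eqref{eq:S} with $\tau=1$, $P=Q$ and $H=\sigma M$. Pseudocode~\ref{al:bs} is the estimator of Remark~\ref{rem:gradient}.

\begin{thm}[Analysis of BS]\label{thm:bs}
For every $\nu$-self-concordant barrier and every $0<\sigma\le D$, BS is a sampling mollifier with
\[
\eps=\sigma\Bigl(\nu\log\frac{eD}\sigma+2N\Bigr),\qquad\beta=\frac2\sigma.
\]
\end{thm}
\begin{proof}
Let $\|u\|\le1$ and $y=Q(x)$. Differentiating~\eqref{eq:opt} twice in a direction $v$ gives
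\[
\partial_v^2\langle u,Q(x)\rangle=-\sigma^2\nabla^3\varphi(y)[Ju,Jv,Jv].
\]
With $B=\sigma^2\nabla^2\varphi(y)$ we have $\sigma^2\|Ju\|_y^2=\langle u,B(I+B)^{-2}u\rangle\le1/4$. Hence \textbf{B1} and~\eqref{eq:hess} give
\[
|\partial_v^2\langle u,Q(x)\rangle|\le2\sigma^2\|Ju\|_y\|Jv\|_y^2\le\sigma\|Jv\|_y^2\le\sigma\nabla^2M(x)[v,v].
\]
So $\sigma M$ controls $Q$, and Lemma~\ref{lem:control} applies with $\kappa=1$. By Lemma~\ref{lem:size} the error is at most
\[
\sigma\Bigl(\sqrt\nu+\nu\log\frac D\sigma+\frac12+\sqrt N+\frac N2\Bigr)\le\sigma\Bigl(\nu\log\frac{eD}\sigma+2N\Bigr).\qedhere
\]
\end{proof}

\subsection{A Harnack inequality}
Taking $\tau$ small removes the logarithm from Lemma~\ref{lem:size}, but costs a factor $\tau^{-1/2}$ in the control function of the preceding proof. We will reduce this loss to a logarithmic one by using the fact that the Hessian of $M$ varies only polynomially.

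\begin{lem}[Comparison of Hessians]\label{lem:harnack}
For all $x,x',v\in\R^N$,
\[
\nabla^2M(x)[v,v]\le9\nu^2\Bigl(2+\frac{\|x-x'\|^2}{\tau\sigma^2}\Bigr)^2\,\nabla^2M(x')[v,v].
\]
\end{lem}
\begin{proof}
We may assume that $x\ne x'$. Let $y=Q(x)$, $y'=Q(x')$ and $r=\|y'-y\|_y$, which is positive by~\eqref{eq:opt}. By \textbf{B3}, \eqref{eq:opt} and the Lipschitz property of $Q$,
\begin{equation}\label{eq:r}
r-1\le\frac{r^2}{1+r}\le\frac{\langle x'-x,y'-y\rangle-\|y'-y\|^2}{\tau\sigma^2}\le\frac{\|x-x'\|^2}{\tau\sigma^2}.
\end{equation}
Let $\|w\|_{y'}\le1$. By \textbf{B2} the points $y'\pm w$ and $y+(y-y')/r$ lie in $\cC$. So do their convex combinations
\[
\frac1{1+r}(y'\pm w)+\frac r{1+r}\Bigl(y+\frac{y-y'}r\Bigr)=y\pm\frac w{1+r}.
\]
Then \textbf{B5} gives $\|w\|_y\le3\nu(1+r)$. By homogeneity $\|w\|_y^2\le9\nu^2(1+r)^2\|w\|_{y'}^2$ for all $w$. As the factor is at least $1$, we can substitute this in~\eqref{eq:hess}, and~\eqref{eq:r} completes the proof.
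\end{proof}

\subsection{Analysis of ABS}
Take a barrier with $\nu=N$. For $0<\sigma\le D$ set
\[
\ell=\log\frac{eD}\sigma,\qquad\tau=\frac1\ell,\qquad A=4\sqrt{\log(18N^2\ell)}\ge6.
\]
ABS is the scheme~\eqref{eq:S} with
\begin{equation}\label{eq:abs}
P(x)=E\,Q(x+\sigma Z),\qquad H(x)=A\sigma\,E\,M(x+\sigma Z).
\end{equation}
These integrals depend only on the set and the barrier. They involve no evaluation of the objective, and we do not count the cost of computing them.

\begin{thm}[Analysis of ABS]\label{thm:abs}
Let $\cC\subset\R^N$ be compact and convex with diameter $D$, and let $0<\eps\le D$. For a suitable $\sigma$, ABS is a sampling $(\eps,\beta)$-mollifier with
\[
\beta\le\frac{168\,N}\eps\log\Bigl(6N\log\frac{eD}\eps\Bigr).
\]
\end{thm}
\begin{proof}
\Step{Step 1: the second derivatives.}
The map $P$ is $1$-Lipschitz and takes values in $\cC$, and $\nabla H$ is $A/\sigma$-Lipschitz. Fix $x$, a direction $v\ne0$ and a vector $u$ with $\|u\|\le1$. Let
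\[
g(z)=\nabla^2M(x+\sigma z)[v,v],
\]
a positive, bounded, continuous function. By~\eqref{eq:opt} we have $P(x)=x-\sigma^2\nabla E\,M(x+\sigma Z)$. Moving one derivative onto the Gaussian density gives
\[
\partial_v^2\langle u,P(x)\rangle=-\sigma E[\langle u,Z\rangle g(Z)],\qquad\partial_v^2H(x)=A\sigma E[g(Z)].
\]
Put $\varrho=g(Z)/E[g(Z)]$. To show that $H$ controls $P$, it suffices to prove
\begin{equation}\label{eq:goal}
E[\varrho\,\langle u,Z\rangle]\le A.
\end{equation}

\Step{Step 2: a reverse H\"older inequality.}
Let $K=9N^2(2+\ell\|Z\|^2)^2$. Lemma~\ref{lem:harnack}, applied in both directions, gives
\[
g(0)/K\le g(Z)\le Kg(0).
\]
By Jensen's inequality $E[g(Z)]\ge g(0)/E[K]$. Hence $\varrho\le K\,E[K]$ and $(E[\varrho^2])^{1/2}\le E[K^2]$. Since
\[
E\|Z\|^8=N(N+2)(N+4)(N+6)\le(N+3)^4,
\]
the $L^4$ norm of $2+\ell\|Z\|^2$ is at most $\ell(N+5)\le6N\ell$. We conclude that
\begin{equation}\label{eq:holder}
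(E[\varrho^2])^{1/2}\le(18N^2\ell)^4=e^{A^2/4}.
\end{equation}

\Step{Step 3: concentration.}
As $\varrho$ is a probability density, Jensen's inequality, the Cauchy--Schwarz inequality and~\eqref{eq:holder} give, for $s>0$,
\[
\exp\bigl(sE[\varrho\,\langle u,Z\rangle]\bigr)\le E\bigl[\varrho\,e^{s\langle u,Z\rangle}\bigr]\le(E[\varrho^2])^{1/2}\bigl(E\,e^{2s\langle u,Z\rangle}\bigr)^{1/2}\le e^{A^2/4+s^2}.
\]
The choice $s=A/2$ proves~\eqref{eq:goal}.

\Step{Step 4: the error.}
For $x\in\cC$, Lemma~\ref{lem:size} and the choice of $\tau$ give
\[
\|P(x)-x\|\le2\sigma\sqrt N,\qquad0\le E\,M(x+\sigma Z)\le M(x)+\frac N2\le2N.
\]
Lemma~\ref{lem:control} applies with $\kappa=A$. As $A\ge6$, the error is at most
\[
3\sigma\sqrt N+\tfrac52A\sigma N\le3A\sigma N,
\]
and $\beta=(1+A)/\sigma\le7A/(6\sigma)$.

\Step{Step 5: choice of $\sigma$.}
The quantity $3A\sigma N$ is continuous in $\sigma$, tends to $0$ as $\sigma\searrow0$ and exceeds $D$ at $\sigma=D$. Choose $\sigma$ so that it equals $\eps$. Then
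\begin{equation}\label{eq:product}
\beta\eps\le\tfrac72A^2N=56N\log(18N^2\ell).
\end{equation}
It remains to bound $\ell$. We have $e^\ell=3eAND/\eps$ and $A\le17N\sqrt\ell\le17Ne^{\ell/2}$. Hence
\[
\ell\le2\log\frac{140N^2D}\eps\le10N\log\frac{eD}\eps.
\]
Thus $18N^2\ell\le(6N\log(eD/\eps))^3$, and the theorem follows from~\eqref{eq:product}.
\end{proof}

\begin{rem}
The dependence on $D/\eps$ can be removed entirely at the price of a larger power of $N$. Let $\psi_\cC$ be the distance to $\cC$, which is the penalization function of \cite{Sch18}, and put
\[
P(x)=E\,\pi_\cC(x+\sigma Z),\qquad H(x)=\frac1{2\sigma}E\bigl[\|Z\|\,\psi_\cC(x+\sigma Z)^2\bigr].
\]
The convex function $\psi_\cC^2/2$ has the $1$-Lipschitz gradient $\mathrm{id}-\pi_\cC$. Integration by parts gives
\[
\langle u,P(x)\rangle+H(x)=\langle u,x\rangle+\frac1{2\sigma}E\bigl[(\|Z\|-\langle u,Z\rangle)\,\psi_\cC(x+\sigma Z)^2\bigr],
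\]
which is convex for $\|u\|\le1$. For $x\in\cC$ we have $\psi_\cC(x+\sigma Z)\le\sigma\|Z\|$. So Lemma~\ref{lem:control} applies with $\kappa=\sqrt N$ and $\delta=O(\sigma N^{3/2})$, and gives $\beta\eps=O(N^2)$ for every $\cC$ and every $\eps$. In particular, on the triangle of Theorem~\ref{thm:plane} a penalization lowers $\beta$ from $\Omega(\eps^{-2})$ to $O(\eps^{-1})$.
\end{rem}

\end{document}
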